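# REVA: Recovering Unknown Aggregation from Two Views of a Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $I\times J\times K$ tensor is released twice: once with its first mode aggregated to size $m$, and once with its third mode aggregated to size $n$. Neither aggregation matrix is disclosed. We ask whether the two releases reveal these matrices. For almost every tensor they do, up to a common scalar, if and only if $Jmn\ge mI+nK-1$. No low-rank model is needed, there are no exceptional formats, and the matrices are found by solving a linear system. For Gaussian data and large aggregation groups, this recovery is stable asymptotically down to the same threshold. We then describe all solutions of the system for generic tensors of any CP rank, under a condition on $J$ that is optimal to within two. Under that condition, blind disaggregation with known temporal column sums is identifiable exactly when disaggregation with known matrices is. This includes ranks at which neither view has a unique decomposition. Above an explicit rank, the column sums are needed only to fix one global scale.

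## 1 Introduction

The same records are often published at several resolutions. A retailer may report monthly sales for each store and item, while a supplier reports weekly sales for each item and group of stores. Almutairi, Kanatsoulis and Sidiropoulos [1] showed that two such views can determine the full (store × item × week) tensor if its canonical polyadic decomposition (CPD) has low rank. Their guarantee, for the method PREMA, assumes known aggregation matrices.

They also proposed a blind variant, B-PREMA, without an identifiability result. It avoids the unknown matrices by treating the aggregated CPD factors as free variables. This discards information, because the two views must agree once each is aggregated by the rule of the other. That observation raises a question: *do the views themselves disclose how they were aggregated?* It also matters to a publisher who hopes to protect data by keeping the grouping secret.

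**Informal Problem 1 (Self-Calibration).**
- **Given:** two views of a tensor, aggregated along different modes by unknown weighted sums.
- **Recover:** both aggregation rules and, if its rank permits, the tensor.

We analyze a procedure, called REVA, that first solves the consistency equations and then disaggregates. The contributions are:

- **Exact threshold:** we find the generic dimension of the solution space in every format (Theorem 1).
- **Every rank:** we describe this space for generic tensors of each CP rank, losing at most two slabs in the hypothesis (Theorem 2).
- **Blind disaggregation:** we reduce it to disaggregation with known matrices, and find the rank at which its scaling ambiguity disappears (Theorem 3).
- **Stability:** we bound the effect of noise for Gaussian data (Theorem 4).

Section 2 covers background and related work. Section 3 gives the method and its guarantees, Section 4 gives examples, and Section 5 concludes. Full proofs are in the appendices.

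## 2 Background & Related Work

### 2.1 Tensor Algebra

Let $\underline X\in\mathbb R^{I\times J\times K}$ have lateral slabs $X_j=\underline X(:,j,:)$. We write $\underline X=[\![A,B,C]\!]=\sum_{r=1}^R a_r\circ b_r\circ c_r$ for a decomposition with $R$ terms. The Khatri–Rao product is $\odot$, and $x_+=\max(x,0)$.

*Generic* means outside a proper algebraic subset. Generic statements therefore hold almost surely under any absolutely continuous distribution. We repeatedly use *semicontinuity*: the kernel dimension of a matrix with polynomial entries is smallest at generic parameter values. Thus one example, real or complex, bounds the generic kernel dimension from above.

### 2.2 Aggregated Views

Fix any $U\in\mathbb R^{m\times I}$ and $W\in\mathbb R^{n\times K}$ of full row rank, with $1\le m<I$ and $1\le n<K$. Weights, gaps and overlaps are allowed. The fully observed views
$$\underline Y^t=\underline X\times_3W,\qquad \underline Y^c=\underline X\times_1U$$
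have lateral slabs $T_j=X_jW^T$ and $S_j=UX_j$. This is Scenario A of [1], where $m$ and $n$ are called $I_u$ and $K_w$.

### 2.3 Related Work

**Blind tensor fusion.** The closest recovery guarantees come from hyperspectral imaging [2], [3]. They allow unknown aggregation in two spatial modes, but assume a known spectral operator and unique decompositions of both views. Coupled CPD uniqueness results [4] can be applied to the B-PREMA model, in which the views share only $B$. That model does not use the relation between $A$ and $UA$, or between $C$ and $WC$. Section 4 gives a case where it is not identifiable and our guarantee holds.

**Estimating the operators.** The use of a consistency equation is not new. It is the cross-relation idea of blind channel identification [5]. Simões et al. [6] use it, with regularization, to estimate sensor responses, and note that a response can be estimated only on the subspace spanned by the data. Recent work estimates the image and the operators jointly and analyzes convergence of the algorithm [7]. Our contribution is to determine when the equation identifies the operators.

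**Algebraic tools.** Solutions of our system are homomorphisms between two representations of a Kronecker quiver. For *independent* generic representations, such spaces are studied in [8], [9], and a related rank problem is studied in [10]. Our two views are dependent, and the task is to exclude a second homomorphism when a first is present. Appendix A combines dimension counts in the manner of Schofield [8] with a tangent space argument. Appendix B uses specialization to coordinate vectors, a standard device for secant varieties [11].

## 3 Proposed Framework: REVA

### 3.1 Problem & Formulation

A triple $(\underline X',P,Q)$ *explains* the views if $\underline X'\times_1P=\underline Y^c$ and $\underline X'\times_3Q=\underline Y^t$. The triples $(\underline X/t,tU,tW)$, $t\neq0$, always do.

**Problem 1 (Self-Calibration).**
- **Given** $\underline Y^t$ and $\underline Y^c$.
- **Recover** $(U,W)$ up to a common scalar.

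Every explanation satisfies
$$PT_j=S_jQ^T,\qquad j=1,\dots,J. \tag{1}$$
Let $\mathcal N$ be the vector space of solutions $(P,Q)$.

Conversely, let $(P,Q)\in\mathcal N$ have right inverses $P^+$ and $Q^+$. Then the slabs
$$X_j'=P^+S_j+(\mathrm{Id}-P^+P)\,T_j\,(Q^+)^T \tag{2}$$
satisfy $PX_j'=S_j$ and $X_j'Q^T=T_j$. Pairs of full row rank form a nonempty open subset of $\mathcal N$. Hence Problem 1 is solvable, by any method, exactly when $\dim\mathcal N=1$.

### 3.2 REVA: Algorithm

**Algorithm 1: REVA**

1. Compute a nonzero solution $(P,Q)$ of (1). If $\mathbf 1^TW=\mathbf 1^T$ is known, as in B-PREMA, impose $\mathbf 1^TQ=\mathbf 1^T$.
2. To disaggregate, solve the PREMA problem with $(P,Q)$ in place of $(U,W)$.

System (1) has $Jmn$ equations and $mI+nK$ unknowns, so Step 1 takes polynomially many arithmetic operations. Step 2 is nonconvex, and our statements about it concern its global solutions.

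### 3.3 REVA: Identifiability Analysis

**Theorem 1.** *For generic $\underline X\in\mathbb R^{I\times J\times K}$,*
$$\dim\mathcal N=\max\{1,\ mI+nK-Jmn\}.$$
*Thus the views determine $(U,W)$ up to a common scalar if and only if*
$$J\ \ge\ J_*:=\left\lceil\frac{mI+nK-1}{mn}\right\rceil .$$

**Proof sketch.** If the dimension were larger, a tangent space argument would produce a nonzero solution with both $P$ and $Q$ rank deficient. Counting the views that admit such a solution gives three inequalities. They are compatible only in one family with $J=3$, which is excluded directly. See Appendix A.

The necessity of $J\ge J_*$ refers to arbitrary real weights. If $U$ and $W$ are known to be binary, exhaustive search already identifies them from one generic slab, since $PX_jW^T=UX_jQ^T$ holds identically only for multiples of $(U,W)$. For binary matrices, Theorem 1 gives the exact range in which solving (1) can replace that search.

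### 3.4 REVA with Low-Rank Data

Low-rank tensors need a separate analysis. For $\underline X=[\![A,B,C]\!]$, system (1) is solved by every pair with
$$PA=UA\Lambda,\qquad QC=WC\Lambda,\qquad \Lambda\text{ diagonal}. \tag{3}$$
Call the space of these pairs $\mathcal N_0$. Put $I_R=\min(I,R)$, $K_R=\min(K,R)$, and
$$d_R=\max\{1,\ R-m(R-I)_+-n(R-K)_+\},\qquad J_R=\left\lceil\frac{mI_R+nK_R-d_R}{mn}\right\rceil .$$

**Theorem 2.** *Let $A,B,C$ be generic with $R$ columns.*

*(a) The matrices $\Lambda$ that occur in (3) form a space of dimension $d_R$, and*
$$\dim\mathcal N_0=m(I-I_R)+n(K-K_R)+d_R. \tag{4}$$

*(b) If $J\ge\min\{R,J_R+2\}$, then $\mathcal N=\mathcal N_0$. If $J<J_R$, then $\mathcal N\ne\mathcal N_0$.*

**Proof sketch.** Linear dependencies among the columns of $A$, or of $C$, force entries of $\Lambda$ to coincide. For (b), we place each component in one store group and at most one time period, evenly enough that (1) separates the components. See Appendix B.

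Since $J_R\le J_*$, the single condition $J\ge J_*+2$ covers all ranks. The next statement is also proved in Appendix B.

**Corollary 1.** *Let $R_*=\max\{I,K,\lceil(mI+nK-1)/(m+n-1)\rceil\}$. For generic factors, Problem 1 is solvable only if $J\ge J_*$ and $R\ge R_*$. It is solvable if $J\ge J_*+2$ and $R\ge R_*$. It is also solvable if $J\ge J_*$ and $R\ge J_*\max(m,n)$.*

### 3.5 Blind Disaggregation

Disaggregation needs $U$ and $W$ only on the column spaces of $A$ and $C$, so it can succeed below rank $R_*$. Let $\mathcal F$ be the set of tensors $\underline X'$ of rank at most $R$ for which $(\underline X',U,W)$ explains the views. These are the exact solutions of PREMA with known matrices.

**Theorem 3.** *Let $A,B,C$ be generic and $J\ge\min\{R,J_R+2\}$. Consider all explanations $(\underline X',P,Q)$ with $\operatorname{rank}\underline X'\le R$.*

*(a) If $\mathbf 1^TW=\mathbf 1^T$, the tensors that occur with $\mathbf 1^TQ=\mathbf 1^T$ are exactly those in $\mathcal F$.*

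*(b) If $d_R=1$, the tensors that occur with unconstrained $P,Q$ are exactly the nonzero multiples of those in $\mathcal F$.*

*(c) If $d_R>1$, infinitely many pairwise non-proportional tensors occur with unconstrained $P,Q$.*

**Proof sketch.** Every explanation satisfies (3). The column sums force $\Lambda=\mathrm{Id}$, and $d_R=1$ forces $\Lambda$ to be scalar. See Appendix C.

By (a), every generic uniqueness theorem for known aggregation transfers to the blind problem in this range of $J$, with the same rank bound.

Parts (b) and (c) show that higher rank can help. For $R\le\min(I,K)$ we have $d_R=R$, which is the componentwise scaling ambiguity that B-PREMA corrects with a regularizer. For $R\geq2$, it collapses to one global scalar exactly when $m(R-I)_++n(R-K)_+\ge R-1$.

Combining Theorem 3 with the classical trisecant lemma gives an explicit bound, proved in Appendix C.

**Corollary 2.** *Let $A,B,C$ be generic and*
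$$R\le\min\{J,\ (I-1)(K-1)-(I-m)(K-n)\}.$$
*Then $\underline X$ is the only tensor in case (a) of Theorem 3, and the only one up to scale in case (b).*

### 3.6 REVA: Stability Analysis

Suppose that $U$ and $W$ have orthonormal rows, as normalized partition sums do. Define the linear map
$$G(P,Q)=\left(\frac{PT_j}{\sqrt{Jn}}-\frac{S_jQ^T}{\sqrt{Jm}}\right)_{j\le J}.$$
Its kernel contains the unit vector $z_0=(U/\sqrt{2m},\,W/\sqrt{2n})$. Given noisy views, form $\widehat G$ in the same way, and let $\hat z$ minimize $\|\widehat Gz\|$ over unit vectors.

**Theorem 4.** *Let $\underline X$ have independent standard Gaussian entries. Put $N=Jmn$, $\theta=(mI+nK)/N$ and $\nu=(m^2+n^2)/N$. There is a universal constant $c>0$ such that, if*
$$\gamma:=1-\sqrt\theta-c\,(\nu\log^3N)^{1/4}>0,$$
*then the following holds with probability at least $1-1/N$. For any perturbations of $[T_1\cdots T_J]$ and $[S_1^T\cdots S_J^T]$ with spectral norms at most $\tau\sqrt{Jn}$ and $\tau\sqrt{Jm}$, respectively,*
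$$\sin\angle(\hat z,z_0)\le 2\sqrt2\,\tau/\gamma .$$

The proof, in Appendix D, applies a matrix concentration inequality from [13]. Note that $\nu\le\theta/\min(I/m,K/n)$. If both aggregation ratios grow faster than $\log^3N$, stability therefore holds for every fixed $\theta<1$. This matches Theorem 1 asymptotically.

## 4 Examples

**Sizes used in [1].** Table 1 evaluates $J_*$, taking $n$ to be $K$ divided by the window length and rounded up. These are calculations for generic complete tensors, not experiments on the datasets.

*Table 1: The calibration threshold.*

| Format | $I\times J\times K$ | $(m,n)$ | $J_*$ | $J\ge J_*+2$ |
|---|---|---|---|---|
| FSF, moderate aggregation | $93\times50\times397$ | $(18,100)$ | 23 | yes |
| FSF, high aggregation | $93\times50\times397$ | $(9,34)$ | 47 | yes |
| Walmart, high aggregation | $45\times99\times143$ | $(9,12)$ | 20 | yes |
| Weather, moderate aggregation | $49\times17\times365$ | $(13,53)$ | 29 | no |

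**Beyond the B-PREMA model.** Take $I=J=K=64$, $m=2$, $n=32$, $R=128$ and $\mathbf 1^TW=\mathbf 1^T$. By [1, Prop. 1], $\mathcal F=\{\underline X\}$ almost surely when $R\le\min\{IJ/16,In/16,Jn/16,mJ\}$, which holds here. Since $J_*=34$, Theorem 3 gives unique blind recovery.

The B-PREMA model is not identifiable in this case. For any $\widetilde A$ near $UA$, the square matrix $B\odot\widetilde A$ is invertible, so $\underline Y^c=[\![\widetilde A,B,C']\!]$ for some $C'$. Rescaling columns gives $\mathbf 1^TC'=\mathbf 1^TC$, and hence zero loss. If $\widetilde A$ is not a column rescaling of $UA$, then $C'\ne C$, because $C\odot B$ has full column rank. Since $B\odot A$ also has full column rank, the reconstruction $[\![A,B,C']\!]$ is wrong.

**Beyond either view.** For $I=K=20$, $m=n=4$ and $J\ge105$, Corollary 2 gives blind recovery at $R=105$. Each view has rank at most $80$, so neither has a unique decomposition with $105$ terms.

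## 5 Conclusions

Two aggregated views of a generic tensor disclose both aggregation rules once the untouched mode has size about $I/n+K/m$. In summary:

- **Calibration:** the threshold is exactly $J_*$, and a linear system attains it.
- **Disaggregation:** with two more slabs and known temporal column sums, hiding the rules does not change identifiability at any rank.
- **Open cases:** Theorem 2 does not settle $J\in\{J_R,J_R+1\}$ in general. We have not treated missing entries, unknown double aggregation, or noise in the low-rank model.

## Appendix A: Proof of Theorem 1

We work over $\mathbb C$ with the Zariski topology. Put $\chi=mI+nK-Jmn$. Let $\mathcal D$ be the vector space of all families $y=(T_j,S_j)_{j\le J}$ of the given sizes, whether or not they are views of a tensor, and let $D=\dim\mathcal D$. Let $\mathcal H$ be the space of pairs $\psi=(P,Q)$. Define the bilinear map
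$$L(y,\psi)=(PT_j-S_jQ^T)_{j\le J},$$
and let $\mathcal N(y)=\ker L(y,\cdot)$.

**Step 1: Stratification by rank.** For $0\le p\le m$ and $0\le q\le n$, put $\bar p=m-p$, $\bar q=n-q$, and
$$\mathcal Z_{p,q}=\{(y,\psi):L(y,\psi)=0,\ \operatorname{rank}P=p,\ \operatorname{rank}Q=q\}.$$
The pairs $\psi$ with these ranks form an irreducible variety of codimension $\bar p(I-p)+\bar q(K-q)$ in $\mathcal H$. In bases where $P$ and $Q$ are partial identities, the image of $L(\cdot,\psi)$ consists of the families whose lower right $\bar p\times\bar q$ blocks vanish. It has codimension $J\bar p\bar q$. Hence $\mathcal Z_{p,q}$ is a vector bundle over that variety. It is irreducible, and
$$\dim\mathcal Z_{p,q}=D+\chi-f,\qquad f=\bar p(I-p)+\bar q(K-q)-J\bar p\bar q. \tag{5}$$

Let $\Sigma$ be the closure of the projection of $\mathcal Z_{m,n}$ to $\mathcal D$. It is irreducible. Let $h$ be the minimum of $\dim\mathcal N(y)$ on $\Sigma$. A generic fiber of the projection is a nonempty open subset of $\mathcal N(y)$, so
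$$\dim\Sigma=D+\chi-h. \tag{6}$$

The number $h$ is the dimension in the theorem. Indeed, all views under $(U,W)$ lie in $\Sigma$. Conversely, take $(y,(P,Q))\in\mathcal Z_{m,n}$ with $\dim\mathcal N(y)=h$, and write $P=UG_1$, $Q=WG_2$ with $G_1,G_2$ invertible. The family $(G_1T_j,S_jG_2^T)_j$ has the same kernel dimension. By (2), it is a pair of views under $(U,W)$. Semicontinuity gives the claim.

Clearly $h\ge\max(1,\chi)$. Suppose, for a contradiction, that $h>\max(1,\chi)$.

**Step 2: A rank-deficient solution.** Let $y$ be a smooth point of $\Sigma$ with $\dim\mathcal N(y)=h$. Let $\Xi$ be the space of linear functionals vanishing on $L(y,\mathcal H)$. Its dimension is $h-\chi\ge1$.

Near $y$, the kernels form a vector bundle over $\Sigma$. So each $\psi\in\mathcal N(y)$ extends to a local section. Differentiating along a tangent vector $\dot y$ of $\Sigma$ gives
$$L(\dot y,\psi)+L(y,\dot\psi)=0.$$
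Therefore $\xi\mapsto\xi\circ L(\cdot,\psi)$ maps $\Xi$ into the annihilator of the tangent space of $\Sigma$ at $y$. By (6), that annihilator also has dimension $h-\chi$.

The determinant of this map, in fixed bases, is a homogeneous polynomial of degree $h-\chi$ in $\psi\in\mathcal N(y)$, possibly zero. Its zero set has dimension at least $h-1\ge1$. Every $\psi$ in the zero set has the following property:
$$\text{some }\xi\ne0\text{ vanishes on both }L(y,\mathcal H)\text{ and }L(\mathcal D,\psi). \tag{7}$$
By Step 1, property (7) forces $\bar p,\bar q\ge1$.

There are finitely many rank pairs. We can therefore fix $(p,q)\ne(0,0)$, with $\bar p,\bar q\ge1$, and a dense subset $\Sigma'\subset\Sigma$ of such points $y$, over which
$$\mathcal B=\{(y,\psi)\in\mathcal Z_{p,q}:\text{(7) holds}\}$$
has fibers of dimension at least $h-1$. The set $\mathcal B$ is closed in $\mathcal Z_{p,q}$, since (7) is a rank condition. Its dimension is at least $\dim\Sigma+h-1=D+\chi-1$. Comparing with (5) gives
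$$f\le1,\qquad\text{and }\ \mathcal B=\mathcal Z_{p,q}\ \text{ if }f=1. \tag{8}$$

**Step 3: Each view alone is generic.** Every family $(T_j)$ is the temporal view of some tensor. Hence the families $(T_j)$ arising from $\Sigma'$ are dense among all families. The same holds for $(S_j)$. After shrinking $\Sigma'$, we may assume that $[T_1\cdots T_J]$ and $[S_1^T\cdots S_J^T]$ have maximal rank.

Neither matrix has full column rank, since then $L(y,\cdot)$ would be onto and $\Xi=0$. So both have full row rank. A solution with $P=0$ or $Q=0$ is therefore zero, and $p,q\ge1$.

By (1), every $T_j$ maps $\ker Q^T$, of dimension $\bar q$, into $\ker P$, of codimension $p$. Pairs of such subspaces form a variety of dimension $q\bar q+p(I-p)$. Each pair imposes $Jp\bar q$ independent linear conditions on $(T_j)$. Density gives the first inequality below, and the same argument for $(S_j^T)$ gives the second:
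$$Jp\bar q\le q\bar q+p(I-p),\qquad Jq\bar p\le p\bar p+q(K-q). \tag{9}$$

**Step 4: Solving the inequalities.** Multiply the inequalities in (9) by $\bar p/p$ and $\bar q/q$, respectively, and use $f\le1$. This gives
$$\bar q(K-q)-1\le\bar p\bar q\,\frac qp,\qquad \bar p(I-p)-1\le\bar p\bar q\,\frac pq .$$
Since $K>n$ and $I>m$, the left sides are at least $\bar q^2+\bar q-1\ge\bar q^2$ and $\bar p^2+\bar p-1\ge\bar p^2$. The product of the right sides is $\bar p^2\bar q^2$. So equality holds throughout:
$$\bar p=\bar q=1,\qquad I-p=K-q=2,\qquad p=q.$$
Now (9) gives $J\le3$, while $f=4-J\le1$. Thus $J=3$ and $f=1$. By (8), every point of $\mathcal Z_{p,q}$ satisfies (7).

**Step 5: The remaining case.** Fix $\psi=(P,Q)$ with these ranks. Let $u$ span $\ker P^T$ and $w$ span $\ker Q^T$, and choose $u',w'$ with $u^Tu'=w^Tw'=1$. Choose three independent vectors $(t_j,s_j)$ in the four-dimensional space $\ker P\oplus\ker Q$. Set $T_j=t_jw'^T$ and $S_j=u's_j^T$. Then $(y,\psi)\in\mathcal Z_{p,q}$.

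A functional vanishing on $L(\mathcal D,\psi)$ has the form $(E_j)_j\mapsto\sum_jz_j\,u^TE_jw$. Its value on $L(y,(P',Q'))$ is
$$u^TP'\sum_jz_jt_j-w^TQ'\sum_jz_js_j .$$
This vanishes for all $P',Q'$ only if $z=0$. So (7) fails at this point, which is the desired contradiction. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

The two aggregated modes play symmetric roles, so in proving Theorem 2 we assume $I\le K$. Define
$$M_r=(Pa_r)(Wc_r)^T-(Ua_r)(Qc_r)^T .$$
System (1) reads $\sum_rb_r\otimes M_r=0$. If $Ua_r$ and $Wc_r$ are nonzero, then $M_r=0$ exactly when $Pa_r=\lambda_rUa_r$ and $Qc_r=\lambda_rWc_r$ for a scalar $\lambda_r$. Thus $\mathcal N_0$ is defined by $M_1=\dots=M_R=0$.

Put $\delta_r=r-m(r-I)_+-n(r-K)_+$, so that $d_r=\max(1,\delta_r)$. Let $\rho$ be the least $r\ge I$ with $\delta_r\le1$. From $\delta_I=I\ge2$ onward, the sequence is nonincreasing. Each step lowers it by at most $m+n-1$, and each step beyond $K$ lowers it by at least one. Hence
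$$I<\rho\le I+K-1,\qquad \delta_\rho\ge3-m-n. \tag{10}$$

**Part (a).** Generic $A$ and $C$ have ranks $I_R$ and $K_R$. A matrix $\Lambda$ occurs in (3) exactly when $UA\Lambda$ vanishes on $\ker A$ and $WC\Lambda$ vanishes on $\ker C$. These are $m(R-I)_++n(R-K)_+$ linear conditions, and the identity satisfies them. So the space of such $\Lambda$ has dimension at least $d_R$. Given $\Lambda$, the pair $(P,Q)$ has $m(I-I_R)+n(K-K_R)$ free parameters. This proves "$\ge$" in (4), and equality when $R\le I$.

For $R>I$, one example suffices by semicontinuity. Choose bases $a_1,\dots,a_I$ and $c_1,\dots,c_K$ such that any $m$ of the $Ua_l$, and any $n$ of the $Wc_l$, are independent. Use the first $K_R$ of the $c_l$, and define the remaining columns by
$$a_r=\sum_{l\in F_r}a_l\quad(r>I),\qquad c_r=\sum_{l\in H_r}c_l\quad(r>K).$$
Here $F_r,H_r\subset\{1,\dots,I\}$ are nonempty, $|F_r|\le m$ and $|H_r|\le n$.

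Equation (3) gives $\sum_{l\in F_r}(\lambda_l-\lambda_r)Ua_l=0$, so $\lambda_l=\lambda_r$ for $l\in F_r$. The same holds for $l\in H_r$.

Start with $I$ singleton classes of indices, and choose the sets successively to meet as many different classes as possible. Each $r\in(I,K]$ joins up to $m$ classes into one, and each $r>K$ joins up to $m+n$. The number of classes left is
$$\max\{1,\ I-(m-1)(R-I)-n(R-K)_+\}=d_R.$$
Since $\lambda$ is constant on each class, (a) follows.

**Part (b).** If $\mathcal N=\mathcal N_0$, then (1) has rank $mI_R+nK_R-d_R$ by (4). This is at most $Jmn$, so $J\ge J_R$. If $J\ge R$, the $b_r$ are independent and $\mathcal N=\mathcal N_0$ at once.

Now let $J\ge J_R+2$. It suffices to find one tensor with at most $R$ terms for which $\dim\mathcal N$ is at most the right side of (4). Put
$$R_1=\min\{R,\max(\rho,n)\},\qquad R_2=\max(R_1,K_R).$$
Then $R_1\le R_2\le R$, $I_{R_1}=I_R$ and $d_{R_1}=d_R$.

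*The tensor.* Take $a_r,b_r$ generic for $r\le R_2$, and $c_r$ generic for $r\le R_1$. If $R_2>R_1$, then $n\le R_1<R_2=K_R$. In that case $Wc_1,\dots,Wc_{R_1}$ span $\mathbb R^n$, so we can choose $c_{R_1+1},\dots,c_{R_2}$ in $\ker W$ with all the $c_r$ independent.

Each $M_r$ lies in the space
$$\mathcal T_r=\begin{cases}\{x(Wc_r)^T+(Ua_r)z^T:\ x\in\mathbb R^m,\ z\in\mathbb R^n\},&r\le R_1,\\ \{(Ua_r)z^T:\ z\in\mathbb R^n\},&R_1<r\le R_2.\end{cases}$$
We claim that the spaces $b_r\otimes\mathcal T_r$ are independent.

Given the claim, (1) forces every $M_r$ to vanish. By (a), the vector $(\lambda_1,\dots,\lambda_{R_1})$ lies in a space of dimension $d_R$. Also $Qc_r=0$ for $r>R_1$. So this vector determines $P$ on a subspace of dimension $I_R$ and $Q$ on a subspace of dimension $K_R$. This is the required bound.

*Proof of the claim.* The spaces $\mathcal T_r$ have constant dimension as long as the vectors defining them are nonzero. Independence is then an open condition, so we may specialize to coordinate vectors: $Ua_r=e_{i_r}$ for $r\le R_2$, and $Wc_r=e_{k_r}$ for $r\le R_1$.

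The space $\mathcal T_r$ now consists of the matrices supported on row $i_r$, together with column $k_r$ if $r\le R_1$. Any $J$ or fewer of the generic $b_r$ are independent. It is therefore enough that each cell of the $m\times n$ array lie in at most $J$ supports.

Number the rows and columns from zero, and let $\ell=\operatorname{lcm}(m,n)$. Write $(r-1)\bmod mn=\ell t+s$, with $0\le s<\ell$ and $0\le t<\gcd(m,n)$. Set
$$i_r=s\bmod m,\qquad k_r=(s+t)\bmod n.$$
Starting from $r=1$, successive blocks of $m$ indices meet each row once, and successive blocks of $n$ indices meet each column once. Successive blocks of $mn$ indices meet each cell once. To see this, note that $k_r-i_r$ determines $t$ modulo $\gcd(m,n)$, and the Chinese remainder theorem then determines $s$.

By inclusion–exclusion, each cell lies in at most
$$\omega=\lceil R_2/m\rceil+\lceil R_1/n\rceil-\lfloor R_1/(mn)\rfloor$$
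supports.

If $R_1\le n$, then $R_2=K_R$ and $\omega\le\lceil K_R/m\rceil+1\le J_R+1$, because $d_R\le mI_R$.

If $R_1>n$, then $R_1\le\rho$. We have $\delta_{R_1}=d_R$ when $R_1<\rho$, so (10) gives $\delta_{R_1}\ge d_R-(m+n-2)$ in either case. Using $R_1=I_R+(R_1-I)_+$ and $R_2=K_R+(R_1-K)_+$, we obtain
$$nR_2+(m-1)R_1=mI_R+nK_R-\delta_{R_1}\le mnJ_R+m+n-2 .$$
Therefore
$$mn\,\omega\le n(R_2+m-1)+m(R_1+n-1)-(R_1-mn+1)\le mn(J_R+3)-3 .$$
So $\omega\le J_R+2\le J$. ∎

**Proof of Corollary 1.** If $J<J_*$, counting equations gives $\dim\mathcal N\ge2$. The right side of (4) equals one exactly when $R\ge R_*$. With Theorem 2, this proves the first two statements.

For the last statement, we drop the assumption $I\le K$ and assume $m\le n$ instead. Take $J_*$ generic slabs and set the others to zero. Then $\dim\mathcal N=1$ by Theorem 1. If $I\le n$, each slab has rank at most $n$. Otherwise, extend $U$ by additional rows to an $n\times I$ matrix $U_1$ of rank $n$, and replace each nonzero slab by
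$$X_jW^T(U_1X_jW^T)^{-1}U_1X_j .$$
This matrix has rank $n$ and the same two views. We obtain a tensor of rank at most $J_*n$ with $\dim\mathcal N=1$, and semicontinuity applies. ∎

## Appendix C: Proofs of Theorem 3 and Corollary 2

**Proof of Theorem 3.** By Theorem 2, every solution of (1) satisfies (3).

First we show that the columns of the $T_j$ span the column space of $A$. If $v^TT_j=0$ for all $j$, then $(e_1v^T,0)\in\mathcal N$. In (3) this forces $\Lambda=0$, and so $v^TA=0$.

Now let $(\underline X',P,Q)$ be an explanation with $\operatorname{rank}\underline X'\le R$. The columns of the slabs $X_j'$ span a space of dimension at most $I_R$, which contains the columns of the $T_j$. It is therefore the column space of $A$. Likewise, the rows of the $X_j'$ span the column space of $C$.

(a) Multiplying $QC=WC\Lambda$ by $\mathbf 1^T$ gives $\mathbf 1^TC=\mathbf 1^TC\Lambda$. Generic columns have nonzero sums, so $\Lambda=\mathrm{Id}$. Thus $PX_j'=UX_j'$ and $X_j'Q^T=X_j'W^T$, and $\underline X'\in\mathcal F$. Conversely, the same identities show that every member of $\mathcal F$ explains the views together with any solution of (1) satisfying $\mathbf 1^TQ=\mathbf 1^T$.

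(b) Here $\Lambda=\lambda\,\mathrm{Id}$, and $\lambda\ne0$ because the views are nonzero. The same argument gives $\lambda\underline X'\in\mathcal F$. The converse follows by rescaling $(U,W)$.

(c) Whenever (3) holds with $\Lambda$ invertible, $([\![A,B\Lambda^{-1},C]\!],P,Q)$ explains the views. By (10), $d_R>1$ implies $R<I+K-1\le IK$. So the matrices $a_rc_r^T$ are independent, and non-proportional $\Lambda$ give non-proportional tensors. ∎

**Proof of Corollary 2.** Since $J\ge R$, Theorem 3 applies, and it remains to show that $\mathcal F=\{\underline X\}$. We use the trisecant lemma [12]: if an irreducible complex projective variety spans its ambient space and has codimension at least $R$, then the span of $R$ generic points of the variety meets it only in those points.

Let $\pi(M)=(MW^T,UM)$. Its image has dimension $IK-(I-m)(K-n)$. When $Ua\ne0$ and $Wc\ne0$, the pair $\pi(ac^T)$ determines $ac^T$ among rank-one matrices. So the closure $\mathcal V$ of the set of all $\pi(ac^T)$ is an irreducible cone of dimension $I+K-1$. It spans the image of $\pi$, and has codimension $(I-1)(K-1)-(I-m)(K-n)\ge R$ there.

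Since $B$ has full column rank, the pairs $(T_j,S_j)$ span the $R$-dimensional space $\mathcal E$ generated by the $\pi(a_rc_r^T)$. If $[\![A',B',C']\!]\in\mathcal F$, the $R$ vectors $\pi(a_r'c_r'^T)$ must form a basis of $\mathcal E$. By the trisecant lemma, each $a_r'c_r'^T$ is a multiple of some $a_sc_s^T$.

Thus $X_j'$ and $X_j$ both lie in the span of the $a_sc_s^T$, on which $\pi$ is injective. Hence $X_j'=X_j$. ∎

## Appendix D: Proof of Theorem 4

We use the following consequence of the smallest singular value bounds of Bandeira, Boedihardjo and van Handel [13, Sec. 3]. Let $H$ be an $N\times d$ matrix with centered, jointly Gaussian entries, where $d\le N$. Put
$$\sigma^2=\max\{\|\mathbb EH^TH\|,\|\mathbb EHH^T\|\},$$
and let $v^2$ be the norm of the covariance matrix of its entries. Then, for a universal constant $c_0$ and with probability at least $1-e^{-t^2}$,
$$s_{\min}(H)\ge\lambda_{\min}(\mathbb EH^TH)^{1/2}-\|\mathbb EHH^T\|^{1/2}-c_0\big(\sqrt{v\sigma}\,(\log N)^{3/4}+vt\big). \tag{11}$$

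Let $H$ be the restriction of $G$ to $z_0^\perp$. Since $\gamma>0$, we have $\nu<\theta<1$, and so $d=mI+nK-1<N$. Direct computation gives
$$\mathbb E\|G(P,Q)\|^2=\|P\|_F^2+\|Q\|_F^2-\frac{2\langle P,U\rangle\langle Q,W\rangle}{\sqrt{mn}} .$$
On $z_0^\perp$ we have $\langle P,U\rangle/\sqrt m=-\langle Q,W\rangle/\sqrt n$. Hence $\mathrm{Id}\preceq\mathbb EH^TH\preceq2\,\mathrm{Id}$.

Each view separately has independent standard Gaussian entries, and $Gz_0=0$. Therefore
$$\mathbb EHH^T=\mathbb EGG^T=\Big(\frac I{Jn}+\frac K{Jm}\Big)\mathrm{Id}=\theta\,\mathrm{Id}.$$

Finally, $H$ is a linear function of $\underline X$, and
$$\|H\|_F^2=\frac m{Jn}\|\underline Y^t\|_F^2+\frac n{Jm}\|\underline Y^c\|_F^2\le\nu\|\underline X\|_F^2 .$$
So $v^2\le\nu$. Taking $t=\sqrt{\log N}$ in (11) gives $s_{\min}(H)\ge\gamma$ with probability at least $1-1/N$, for a suitable universal $c$.

The assumptions on the noise give $\|\widehat G-G\|\le\sqrt2\,\tau$. On the event above,
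$$\gamma\sin\angle(\hat z,z_0)\le\|G\hat z\|\le\|\widehat G\hat z\|+\sqrt2\,\tau\le\|\widehat Gz_0\|+\sqrt2\,\tau\le2\sqrt2\,\tau .\qquad∎$$
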